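\documentclass[a4paper,12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=22mm]{geometry}
\usepackage[round]{natbib}
\theoremstyle{definition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem*{Def}{Definition}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\tr}{tr}

\title{How strong must the instrument be in staggered DID-IV designs?\\ The worst-case exponent under heterogeneous effects}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A staggered instrumented difference-in-differences (DID-IV) design with $K$ exposed group-period cells supplies $K$ instruments. A constant treatment effect can be estimated consistently once the concentration parameter grows faster than $K^{1/2}$. We show that this rule fails under heterogeneous effects, and that the worst-case exponent over staggered designs is exactly $4/7$. Strength is measured by $\mu^2$, the concentration parameter of the best instrument with nonnegative weights. We assume monotonicity, parallel trends, bounded effects, and three independent subsamples with sub-Gaussian errors. An estimator built on the \emph{square} of the demeaned first stage is then consistent for a convex average of complier effects in every design in which $\mu^2$ exceeds $K^{4/7}$ times a power of $\log K$. For every smaller exponent, there are designs with Gaussian errors in which no procedure can tell whether all effects are positive or all are negative. With Gaussian errors, the exponent is $2/3$ if the target must be the IV estimand of a reported instrument with nonnegative weights, and this exponent suffices for arbitrary linear controls and any known covariance.
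\end{abstract}

\section{Introduction}\label{sec1}

In a staggered instrumented difference-in-differences (DID-IV) design, a policy reaches different groups at different dates, and exposure to it serves as an instrument for a treatment. The design is usually implemented by the two-way fixed effects instrumental variable (TWFEIV) regression
\begin{align*}
Y_{it}=\phi_i+\lambda_t+\beta D_{it}+v_{it},
\end{align*}
with the exposure dummy as the excluded instrument. \cite{Miyaji1} shows that this regression uses exposed cohorts as controls for one another. Because of these bad comparisons, its estimand can put negative weights on the cohort specific local average treatment effects on the treated (CLATTs). \cite{Miyaji2} proposes to estimate each CLATT from a clean comparison and then to aggregate.

This analysis treats the number of cells as fixed and the sample as large. Applications often have many cells, each with a noisy first stage. In the application of \cite{Miyaji1}, the fourteen exposed cohorts contain between one and six counties each, and 81 of the 196 two-by-two first stages are negative. It is then unclear whether the data can support any causal conclusion. In this paper, we ask how strong the first stage must be before \emph{some} convex average of the CLATTs can be estimated.

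For a constant effect the answer is known. The $K$ exposed cells provide $K$ instruments, and in a linear IV model consistent estimation is possible exactly when the concentration parameter grows faster than $K^{1/2}$ \citep{Chao,MS}. Under heterogeneity, strength that comes only from bad comparisons should not be counted. We therefore measure strength by $\mu^2$, the concentration parameter of the best single instrument whose weights are nonnegative. A natural guess is that $\mu^2/K^{1/2}\to\infty$ is again the right condition. We show that it is not, and we find the exponent that replaces $1/2$.

First, we construct an estimator that is consistent for a convex average of the CLATTs in every staggered design with
\begin{align*}
\mu^2\ \ge\ K^{4/7}(\log K)^{C},
\end{align*}
where $C$ is an absolute constant (Theorem \ref{thm1}). We assume monotonicity, parallel trends, bounded effects, and three independent subsamples with sub-Gaussian errors. The first stage and the effects may otherwise vary freely across cells. The main idea is to instrument with an unbiased estimate of the squared demeaned first stage. Bad comparisons are then used to locate the cells with many compliers, and squaring keeps the weights nonnegative. The procedure may abstain, and its accuracy guarantee holds whatever the strength of the instrument.

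Second, we show that $4/7$ cannot be lowered (Theorem \ref{thm2}). For every $\delta>0$ there are designs with independent Gaussian errors and $\mu^2\ge K^{4/7-\delta}$ in which no test distinguishes ``every CLATT is at least $1/9$'' from ``every CLATT is at most $-1/9$''. These designs have a never exposed cohort, so there is no identification problem. For small $\delta$, their usual concentration parameter exceeds $K^{1/2}$ by a power of $K$. The obstruction applies to every procedure and to every choice of convex weights.

Third, we examine two more familiar repairs in the Gaussian model. One learns an instrument subject to a nonnegativity constraint and estimates its IV estimand. The other uses a jackknife-type quadratic form with nonnegative weights. Both can fail up to the exponent $2/3$ (Theorem \ref{thm3}). Conversely, the first repair can always be made to work when $\mu^2\ge K^{2/3}(\log K)^2$, with any linear controls and any known error covariance (Theorem \ref{thm4}). The exponents are as follows.

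\begin{center}
\begin{tabular}{lc}
\hline
Target & Exponent of $K$\\
\hline
A constant effect (known) & $1/2$\\
Some convex average of the CLATTs & $4/7$\\
The IV estimand of a reported instrument with nonnegative weights & $2/3$\\
\hline
\end{tabular}
\end{center}

The two new exponents are worst cases over designs and first stages. Our lower bounds use designs in which many exposed cohorts share one unexposed cohort. When never exposed groups and initial unexposed periods each make up a fixed share of the panel, the exponent $1/2$ still suffices (Lemma \ref{lem1}).

Section \ref{sec2} sets up the model. Section \ref{sec3} states the threshold and describes the estimator. Section \ref{sec4} contains the results with exponent $2/3$, and Section \ref{sec5} concludes. The Appendix contains the proofs.

\subsection{Related literature}

Our paper belongs to the DID-IV literature \citep{Fuzzy,Miyaji1,Miyaji2,RP}. The problem of bad comparisons is due to \cite{dCDH} and \cite{GB}, and \cite{Miyaji1} develops it for TWFEIV regressions. We take the model and the target parameters from that paper, and let the number of cells grow.

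Our paper is also related to the literature on many weak instruments. \cite{CS} and \cite{Chao} prove consistency above $K^{1/2}$, and \cite{MS} prove that this order is necessary. \cite{Kolesar}, \cite{EK}, \cite{BN} and \cite{Yap} allow for heterogeneous effects. They study jackknife estimands, which are convex averages in suitably saturated models. Without saturation, linear IV estimands need not be convex averages \citep{Blandhol}. A DID-IV design cannot be saturated, since the instrument is a function of the group and the period. To our knowledge, the strength needed to estimate a convex average in such a design was not known.

Several tools are borrowed. Sample splitting in IV goes back to \cite{AK}; see \cite{CCL} for learned instruments. Theorem \ref{thm2} uses priors with matched moments, as in \cite{LNS} and \cite{CL}. It is related to testing over convex sets and cones \citep{BCG,WWG}, although here a cone is tested against its own negative. Third moments are used for detection in sparse mixtures by \cite{VAC}. The proof of Theorem \ref{thm4} uses a discrete form of the stochastic localization of \cite{Eldan}.

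\section{Staggered DID-IV designs with many cells}\label{sec2}

\subsection{Set up}

There are groups $i=1,\dots,N$ and periods $t=1,\dots,T$. A group may be a whole cohort, or several groups may share an exposure date. For matrices, $\ip{\cdot}{\cdot}$ and $\|\cdot\|$ are the Frobenius inner product and norm. A subscript $+$ denotes a sum over the corresponding index, and $e_j$ is the $j$th coordinate vector.

\begin{Assumption}[Staggered exposure]\label{as1}
Group $i$ is exposed from a known date $E_i\in\{2,\dots,T,\infty\}$ onward. The set of exposed cells is $\cE=\{(i,t):t\ge E_i\}$, and $K=|\cE|$.
\end{Assumption}

We split the individuals of each group into three subsamples. Let $D^s$ and $Y^s$ be the $N\times T$ matrices of cell means in subsample $s$, multiplied by a common factor that puts the noise on the unit scale.

\begin{Assumption}[DID-IV model]\label{as2}
For $s=1,2,3$,
\begin{align*}
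D^s_{it}&=\gamma_i+\zeta_t+\pi_{it}+\xi^s_{it},\\
Y^s_{it}&=\phi_i+\lambda_t+\rho_{it}+\eta^s_{it},\qquad \rho_{it}=\pi_{it}\tau_{it},
\end{align*}
where $\pi_{it}\ge0$ on $\cE$, $\pi_{it}=0$ off $\cE$, and $|\tau_{it}|\le1$. The fixed effects are unrestricted.
\end{Assumption}

These mean restrictions follow from Assumptions 1--7 of \cite{Miyaji1}, imposed on groups and with defiers ruled out. Parallel trends give the additive terms. The first stage $\pi_{it}$ is the rescaled share of compliers, and $\tau_{it}$ is their average effect, the CLATT. The bound on $\tau$ is automatic for an outcome in $[0,1]$.

\begin{Assumption}[Errors]\label{as3}
The pairs $(\xi^s,\eta^s)$ are independent across $s$. For every matrix $v$, both $\E e^{\ip{v}{\xi^s}}$ and $\E e^{\ip{v}{\eta^s}}$ are at most $e^{\|v\|^2/2}$.
\end{Assumption}

Assumption \ref{as3} implies that each error matrix has mean zero and covariance at most the identity. It allows unknown heteroskedasticity, weak dependence across cells, and any dependence between $\xi^s$ and $\eta^s$. By Hoeffding's lemma it holds, after rescaling, for independent repeated cross sections with bounded variables. It excludes random cell-level shocks that are common to the subsamples. We call the case of independent standard normal errors the \emph{Gaussian model}.\footnote{Our lower bounds are proved in the Gaussian model, and not for a binary treatment. The Gaussian model arises exactly from a continuous treatment with never exposed value $D^\infty=\gamma_i+\zeta_t+\xi$, exposed value $D^\infty+\pi_{it}$, and potential outcomes $Y(d)=\phi_i+\lambda_t+\eta+\tau_{it}(d-D^\infty)$.}

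\subsection{Target parameter and instrument strength}

A \emph{convex average} is a number $\sum\omega_{it}\tau_{it}$ whose weights are nonnegative, sum to one, and vanish where $\pi_{it}=0$. We let the researcher choose the weights. This makes the lower bound in Theorem \ref{thm2} apply to every such summary at once.

A just-identified TWFEIV regression is described by its double-demeaned instrument $h$. Its estimand is $\beta_h=\ip{h}{\rho}/\ip{h}{\pi}$, which weights $\tau_{it}$ in proportion to $h_{it}\pi_{it}$. These products are nonnegative for every first stage exactly when $h$ belongs to
\begin{align*}
\cH=\{h:\ h_{i+}=0\text{ for all }i,\quad h_{+t}=0\text{ for all }t,\quad h_{it}\ge0\text{ on }\cE\}.
\end{align*}

\begin{Def}
The \emph{clean concentration parameter} is $\mu^2$, where
\begin{align*}
\mu=\max\{\ip{h}{\pi}:\ h\in\cH,\ \|h\|\le1\}.
\end{align*}
\end{Def}

A researcher who knew $\pi$ could use the maximizing instrument, and would need only $\mu\to\infty$. Our thresholds therefore measure the cost of not knowing the first stage. The usual concentration parameter of the $K$ cell dummies is $\|\tilde\pi\|^2$, where $\tilde\pi$ is the double-demeaned first stage. By the Cauchy--Schwarz inequality, $\mu\le\|\tilde\pi\|\le\|\pi\|$.

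The next lemma records two cases in which standard arguments apply.

\begin{Lemma}\label{lem1}
Suppose Assumptions \ref{as1}--\ref{as3} hold and $\mu^2/K^{1/2}\to\infty$. A convex average can be estimated consistently in each of the following cases:
\begin{itemize}
\item[(i)] $\tau_{it}$ is constant;
\item[(ii)] for a fixed $c>0$, at least $cN$ groups are never exposed and at least $cT$ periods precede the first exposure.
\end{itemize}
\end{Lemma}
\begin{proof}
Given in Appendix \ref{apA}.
\end{proof}

\section{The threshold under heterogeneous effects}\label{sec3}

\subsection{Main results}

Section \ref{sec3.3} defines a procedure that either reports an estimate $\hat\beta$ or abstains. It uses only the data and the exposure dates.

\begin{Theorem}[Upper bound]\label{thm1}
There is an absolute constant $C$ with the following property. Suppose Assumptions \ref{as1}--\ref{as3} hold and $K\ge C$. Then, with probability at least $1-C/(\log K)^2$, both statements below are true.
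\begin{itemize}
\item[(a)] If the procedure reports $\hat\beta$, then $\hat\beta$ is within $10/\log K$ of a convex average.
\item[(b)] If $\mu^2\ge K^{4/7}(\log K)^C$, the procedure reports an estimate.
\end{itemize}
\end{Theorem}
\begin{proof}
Given in Appendix \ref{apB}.
\end{proof}

Part (a) makes no assumption on strength, so the procedure contains its own weak instrument test. The weights of the convex average are given in Section \ref{sec3.3}. We have not optimized the constants or the powers of the logarithm.

For the lower bounds we use the design $\mathcal D(n,\ell)$, where $\ell\ge n$. It has $T=2\ell+n$ periods, one never exposed group labeled $0$, and groups $i=1,\dots,n$ with $E_i=\ell+i$. Each group is its own cohort, and $n\ell\le K\le2n\ell$.

\begin{Theorem}[Lower bound]\label{thm2}
Fix $\delta>0$ and consider the Gaussian model. Let $\Theta_+$ be the set of parameters with $\mu^2\ge K^{4/7-\delta}$ and all $\tau_{it}\in[1/9,1]$. Define $\Theta_-$ in the same way with $[-1,-1/9]$. There is a sequence of designs $\mathcal D(n,\ell_n)$, $n\to\infty$, along which every sequence of tests $\psi$ satisfies
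\begin{align*}
\sup_{\Theta_-}\E\psi+\sup_{\Theta_+}\E(1-\psi)\ \ge\ 1-o(1).
\end{align*}
\end{Theorem}
\begin{proof}
Given in Appendix \ref{apB}.
\end{proof}

Apply Theorem \ref{thm2} to the sign of an arbitrary estimator. At some parameter in $\Theta_+\cup\Theta_-$, the estimator is at distance at least $1/9$ from every convex average, with probability at least $1/2-o(1)$. Hence $4/7$ is the infimum of the exponents $a$ for which $\mu^2\ge K^a$ permits uniformly consistent estimation of a convex average in all staggered designs.

\subsection{Where the exponent comes from}

This subsection is informal. Suppose that the first stage equals $\epsilon$ in $m$ unknown cells and zero elsewhere. Suppose also that controls are scarce, so that the estimated average of $\pi$ over all exposed cells has standard error $m^{-1/2}$. Then $\mu^2$ is of order $m\epsilon^2$.

The pooled clean comparison has signal $m\epsilon/K$, so its $t$-ratio is $t_1=\mu m/K$. Comparisons among exposed groups are not affected by the shortage of controls, but they reveal only demeaned quantities. The jackknife estimator uses them through $\sum\tilde\pi_{it}\rho_{it}$, whose sign need not be the sign of the effects. The sum
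\begin{align*}
\sum\tilde\pi_{it}^2\,\rho_{it}=\sum\big(\tilde\pi_{it}^2\pi_{it}\big)\tau_{it}
\end{align*}
has nonnegative weights. Its first stage has signal $m\epsilon^3$ and noise $K^{1/2}$, which gives the $t$-ratio $t_3=\mu^3/(mK)^{1/2}$. The unknown $m$ cancels in the product
\begin{align*}
t_1t_3^2=\mu^7/K^2 .
\end{align*}
One of the two statistics is therefore large when $\mu^2$ is much larger than $K^{4/7}$.

The lower bound makes both statistics small. It also adds rare periods in which the cohorts with many compliers have small effects. In these periods the bad comparisons have the wrong sign, and they cancel the information in the jackknife statistic.

\subsection{The estimator}\label{sec3.3}

Write $L=\log K$. We first divide the design into blocks of cells with comparable access to controls. In a period in which every group is exposed, every $h\in\cH$ vanishes. Call the exposed cells in the other periods \emph{usable}.

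\begin{Lemma}\label{lem2}
Under Assumption \ref{as1}, the usable cells can be partitioned into $O(L^2)$ blocks $B=\cE\cap(I\times J)$, where $n=|I|$ and $\ell=|J|$ satisfy $n\ell\le K$. Each block has a nonempty set of groups $U$ disjoint from $I$, and a nonempty set of periods $P$ disjoint from $J$, such that $I\times P$, $U\times J$ and $U\times P$ are unexposed. Let $h^\circ$ maximize $\sum_Bh_{it}$ over $h\in\cH$ with $\|h\|\le1$, let $M$ be the maximum, and put
\begin{gather*}
r=\min\{|P|,\ell,M^2\},\qquad q=\min\{|U|,n,M^2\},\\
|w|_B^2=\|w\|^2+\frac1r\sum_iw_{i+}^2+\frac1q\sum_tw_{+t}^2+\frac{w_{++}^2}{M^2}\qquad(w\in\R^{I\times J}).
\end{gather*}
Then the following hold.
\begin{itemize}
\item[(i)] $1/4\le M^2\le\min\{n\ell,\,2nr,\,2\ell q\}$.
\item[(ii)] If $h\in\cH$, $\|h\|\le1$ and $g=h\one_B$, then $g_{++}\le M$, $\sum_ig_{i+}^2\le2r$ and $\sum_tg_{+t}^2\le2q$.
\item[(iii)] There is a linear map $\Lambda$ from $\R^{I\times J}$ to the $N\times T$ matrices with zero row and column sums such that $\|\Lambda w\|\le5|w|_B$, $\Lambda w=w$ on $B$, and $\Lambda w=w_{++}h^\circ/M$ on $\cE\setminus B$.
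\end{itemize}
\end{Lemma}
\begin{proof}
Given in Appendix \ref{apB}, where the blocks and $\Lambda$ are written out.
\end{proof}

The map $\Lambda$ turns weights on a block into an instrument, and $w\ge0$ implies $\Lambda w\in\cH$. A \emph{candidate} is a matrix $w$ on a block, together with a cutoff $\theta$. Its first stage and reduced form are
\begin{align*}
\hat F=\ip{\Lambda w}{D^3},\qquad \hat G=\ip{\Lambda w}{Y^3}.
\end{align*}

\subsubsection*{Linear candidates}
In each block, let $w$ be the indicator of one cell, one row, one column, or the whole of $I\times J$. The cutoff is $\theta=L^2|w|_B$.

\subsubsection*{Squared candidates}
For an $N\times T$ matrix $X$, define three contrasts, each of which removes the fixed effects:
\begin{itemize}
\item $\dot X$ is the restriction of $X$ to $I\times J$, double-demeaned within $I\times J$;
\item $a(X)$ is the vector with entries $\sqrt r\,\big(\ell^{-1}\sum_{t\in J}X_{it}-|P|^{-1}\sum_{t\in P}X_{it}\big)$, centered over $i\in I$;
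\item $b(X)$ is the vector with entries $\sqrt q\,\big(n^{-1}\sum_{i\in I}X_{it}-|U|^{-1}\sum_{i\in U}X_{it}\big)$, centered over $t\in J$.
\end{itemize}
Each block has a cell, a row and a column candidate:
\begin{align*}
w_{it}&=\dot D^1_{it}\,\dot D^2_{it}, & M_*&=M;\\
w_{it}&=(\sqrt r/\ell)\,a_i(D^1)\,a_i(D^2), & M_*&=M/\sqrt r;\\
w_{it}&=(\sqrt q/n)\,b_t(D^1)\,b_t(D^2), & M_*&=M/\sqrt q.
\end{align*}
The superscripts on $D$ index subsamples. The cutoff is $\theta=L^{C_0}(K^{1/2}+KM_*^{-3/2})$, where $C_0$ is a sufficiently large absolute constant.

\subsubsection*{Selection}
List the candidates in a fixed order, with all linear candidates first. Report $\hat\beta=\hat G/\hat F$ for the first candidate with $\hat F\ge\theta$. Abstain if there is none.

For a squared candidate, $w$ may have negative entries. Its expectation $\bar w$ is nonnegative, because the subsamples are independent. For every candidate, therefore, $\Lambda\bar w\in\cH$. The target of the candidate is the convex average with weights proportional to $(\Lambda\bar w)_{it}\pi_{it}$. Neither these weights nor the selection rule involve the outcome.

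\section{Extensions}\label{sec4}

\subsubsection*{Learned instruments and jackknife estimators}

Two simpler repairs of the TWFEIV regression suggest themselves. The first chooses an instrument $\hat h\in\cH$ from the data and estimates $\beta_{\hat h}$. This includes any split-sample first stage that is constrained to give nonnegative weights.

The second uses a ratio $\ip{D^1}{AY^2}/\ip{D^1}{AD^2}$, the split-sample analogue of a jackknife estimator. Here $A$ is a fixed nonzero matrix indexed by pairs of cells. We call $A$ \emph{admissible} if $A$ and $A'$ annihilate the fixed effects and $A$ is nonnegative on $\cE\times\cE$. The last condition makes the weights nonnegative for every first stage.

\begin{Theorem}\label{thm3}
Consider the Gaussian model and the designs $\mathcal D(n,n^2)$, $n\to\infty$. There is an absolute constant $c>0$ such that the following hold, where $\Theta$ is the set of parameters with $\mu^2\ge cK^{2/3}/(\log K)^2$.
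\begin{itemize}
\item[(a)] Let $\hat h\in\cH$ and $\hat\beta$ be arbitrary functions of the data. At some parameter in $\Theta$, with probability at least $1/2-o(1)$, either $\ip{\hat h}{\pi}=0$ or $|\hat\beta-\beta_{\hat h}|\ge1/2$.
\item[(b)] Let $A$ be admissible. At some parameter in $\Theta$, the mean of the denominator $\ip{D^1}{AD^2}$ is at most $2/(\log n)^2$ times its standard deviation.
\end{itemize}
\end{Theorem}
\begin{proof}
Given in Appendix \ref{apC}.
\end{proof}

The estimator of Section \ref{sec3.3} avoids part (a) because its instrument lies in $\cH$ only in expectation. It avoids part (b) because its instrument is quadratic in the treatment.

\subsubsection*{Covariates and correlated errors}

The exponent in Theorem \ref{thm3}(a) is attained, and this does not depend on the two-way structure. Take any finite set of cells, of which $K$ are exposed, and write the data as vectors:
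\begin{align}\label{general}
D^s=W\gamma+\pi+\xi^s,\qquad Y^s=W\phi+\rho+\eta^s,\qquad s=1,2.
\end{align}
Here $W$ is any known matrix of controls, and $\pi$ and $\rho$ are as in Assumption \ref{as2}. The two subsamples are independent, $\xi^s\sim N(0,\Sigma)$ for a known positive definite $\Sigma$, and $\eta^s$ has mean zero and covariance at most $\Sigma$. This covers unbalanced panels, group-specific trends, time-varying covariates and known serial correlation. Let $\cH$ be the set of $h$ with $W'h=0$ and $h\ge0$ on $\cE$, and define $\mu$ with the constraint $h'\Sigma h\le1$.

\begin{Theorem}\label{thm4}
In model \eqref{general}, suppose that $K\to\infty$ and $\mu^2\ge K^{2/3}(\log K)^2$. There is an instrument $\hat h\in\cH$, computed from $D^1$, such that $\hat h'\Sigma\hat h\le1$, $\ip{\hat h}{\pi}\xrightarrow{p}\infty$, and
\begin{align*}
\frac{\ip{\hat h}{Y^2}}{\ip{\hat h}{D^2}}-\beta_{\hat h}\xrightarrow{p}0 .
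\end{align*}
The convergence is uniform over designs and parameters.
\end{Theorem}
\begin{proof}
Given in Appendix \ref{apC}.
\end{proof}

Theorems \ref{thm3}(a) and \ref{thm4} show that $2/3$ is the exact worst-case exponent for learned instruments in the Gaussian model. Theorem \ref{thm4} is an existence result: it uses a minimax argument and does not give an efficient algorithm.

\section{Conclusion}\label{sec5}

Bad comparisons affect more than the interpretation of one regression. In the worst case over staggered designs, they raise the strength needed to estimate any convex average of the CLATTs from $K^{1/2}$ to $K^{4/7+o(1)}$. A design can therefore be strong by the usual many-instrument standard and still not reveal the sign of the effects. Under Assumptions \ref{as1}--\ref{as3}, combining clean comparisons with squared first stages attains the exponent $4/7$. For the general model \eqref{general}, our results place the worst-case exponent for estimating some convex average between $4/7$ and $2/3$. We leave its value open.

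\appendix

\section{Proof of the lemma in section \ref{sec2}}\label{apA}

For a set of groups $U$, a set of periods $P$, and a cell with $i\notin U$ and $t\notin P$, define the DID contrast
\begin{align*}
d_{it}=\big(e_i-\one_U/|U|\big)\big(e_t-\one_P/|P|\big)'.
\end{align*}
It has zero row and column sums. For any array $v$ on such cells,
\begin{align}\label{dnorm}
\Big\|\sum v_{it}d_{it}\Big\|^2=\|v\|^2+\frac{\sum_iv_{i+}^2}{|P|}+\frac{\sum_tv_{+t}^2}{|U|}+\frac{v_{++}^2}{|P||U|}.
\end{align}

\begin{proof}[Proof of Lemma \ref{lem1}]
(i) Let $\Pi$ be the projection onto the span of the double-demeaned dummies of the exposed cells. Its rank is at most $K$. The statistics $\ip{\Pi D^1}{D^2}$ and $\ip{\Pi D^1}{Y^2}$ have means $\|\tilde\pi\|^2$ and $\tau\|\tilde\pi\|^2$, and variances at most $K+2\|\tilde\pi\|^2$. Since $\|\tilde\pi\|\ge\mu$, their ratio is consistent for $\tau$.

(ii) Let $U$ be the never exposed groups and $P$ the periods before the first exposure. By the Cauchy--Schwarz inequality, \eqref{dnorm} is at most $c^{-2}\|v\|^2$. Hence $\hat\pi^s_{it}=\ip{d_{it}}{D^s}$ and $\hat\rho^s_{it}=\ip{d_{it}}{Y^s}$, $(i,t)\in\cE$, are unbiased for $\pi$ and $\rho$, with covariance at most $c^{-2}$ times the identity. The statistics $\ip{\hat\pi^1}{\hat\pi^2}$ and $\ip{\hat\pi^1}{\hat\rho^2}$ have means $\sum\pi_{it}^2$ and $\sum\pi_{it}^2\tau_{it}$, and variances $O(K+\|\pi\|^2)$. Since $\|\pi\|\ge\mu$, their ratio is consistent for the convex average with weights proportional to $\pi_{it}^2$.
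\end{proof}

\section{Proofs of the theorems and lemma in section \ref{sec3}}\label{apB}

\subsection{Proof of Lemma \ref{lem2}}

\emph{The blocks.} Order the groups so that $E_1\le\dots\le E_N$. Let $p_i\ge1$ be the number of unexposed periods of group $i$, and $c_t$ the number of unexposed groups in period $t$. Give a usable cell $(i,t)$ the row and column labels
\begin{align*}
\big(\lfloor\log_2i\rfloor,\ \lfloor\log_2\min\{p_i,K\}\rfloor\big),\qquad
\big(\lfloor\log_2(T+1-t)\rfloor,\ \lfloor\log_2\min\{c_t,K\}\rfloor\big).
\end{align*}
A block $B$ is the set of usable cells with given labels. Let $I$ and $J$ be the groups and periods that occur in it. Then $B=\cE\cap(I\times J)$.

If $(i,t)$ is exposed, so is every $(i',t')$ with $i'\le i$ and $t'\ge t$. Hence $i(T+1-t)\le K$. For $(i,t)\in B$, the first components of the labels give $n\le i$ and $\ell\le T+1-t$, so $n\ell\le K$. Both components of the row label are monotone in $i$ and take $O(L)$ values, so there are $O(L)$ row labels. The same holds for columns. There are thus $O(L^2)$ blocks.

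Let $P$ consist of the first $\min_{i\in I}p_i$ periods, and $U$ of the last $\min_{t\in J}c_t$ groups. Then $I\times P$ and $U\times J$ are unexposed. Every group in $I$ and every period in $J$ has an exposed cell in $I\times J$. Therefore $U\cap I=\emptyset$, and $P$ precedes $J$. The last fact shows that $U\times P$ is unexposed.

\emph{Part (ii).} The bound $g_{++}\le M$ is the definition of $M$. Since $g\ge0$ and $\|g\|\le1$, we have $\sum_ig_{i+}^2\le\min\{M^2,\ell\}$. It remains to show $\sum_ig_{i+}^2\le2|P|$. If $2|P|>K$, this follows from $\ell\le K$. Otherwise, the second component of the row label gives $p_i<2|P|$ for all $i\in I$, and
\begin{align*}
0\le g_{i+}\le\sum_{t\ge E_i}h_{it}=-\sum_{t<E_i}h_{it}\le\Big(p_i\sum_th_{it}^2\Big)^{1/2}.
\end{align*}
Square and sum over $i$. The argument for columns is the same.

\emph{Part (i).} Take a cell of $B$, one group in $U$ and one period in $P$. Their two-by-two contrast lies in $\cH$ and has norm $2$, so $M\ge1/2$. Let $g^\circ=h^\circ\one_B$, so that $g^\circ_{++}=M$. By the Cauchy--Schwarz inequality and part (ii), $M^2\le n\ell$, $M^2\le n\sum_i(g^\circ_{i+})^2\le2nr$, and likewise $M^2\le2\ell q$.

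\emph{Part (iii).} Put $v=w-(w_{++}/M)g^\circ$ and define
\begin{align*}
\Lambda w=\sum_{I\times J}v_{it}d_{it}+\frac{w_{++}}{M}h^\circ .
\end{align*}
The contrast $d_{it}$ equals one at $(i,t)$ and vanishes at every other exposed cell. This gives the stated values of $\Lambda w$ on $\cE$. Since $v_{++}=0$, \eqref{dnorm} shows that the sum has norm at most $|v|_B$. Part (ii) gives $|g^\circ|_B^2\le6$, and $|w_{++}|/M\le|w|_B$. Hence $\|\Lambda w\|\le(2+\sqrt6)|w|_B\le5|w|_B$. \qed

\subsection{Proof of Theorem \ref{thm1}}

We write $x\lesssim y$ if $x\le C'L^{C'}y$ for an absolute constant $C'$. In Steps 1 and 2, these constants do not depend on $C_0$. For each candidate, let
\begin{align*}
F=\E\hat F=\ip{\Lambda\bar w}{\pi},\qquad G=\E\hat G=\ip{\Lambda\bar w}{\rho}.
\end{align*}
Since $\Lambda\bar w\in\cH$, we have $|G|\le F$, and $G/F$ is a convex average when $F>0$. Call the parameter \emph{quiet} if $F\le2\theta$ for every linear candidate. This is a nonrandom property.

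\subsubsection*{Step 1: bounds at a quiet parameter}

Fix a block. Let $\bar\pi_{i\cdot}$, $\bar\pi_{\cdot t}$ and $\bar\pi$ be the row, column and overall means of $\pi$ on $I\times J$. By Lemma \ref{lem2}(iii), and because $\pi$ vanishes off $\cE$,
\begin{align}\label{kappa}
\ip{\Lambda w}{\pi}=\sum_{I\times J}w_{it}(\pi_{it}+\kappa),\qquad \kappa=\frac1M\sum_{\cE\setminus B}h^\circ_{it}\pi_{it}\ge0 .
\end{align}
The same identity holds for $\rho$, with a constant $\kappa'$ that satisfies $|\kappa'|\le\kappa$.

By Lemma \ref{lem2}(i) and the definitions of $r$ and $q$, the norm $|w|_B$ is $O(1)$ for the indicator of a cell, $O(\ell/\sqrt r)$ for a row, $O(n/\sqrt q)$ for a column, and $O(n\ell/M)$ for the whole rectangle. At a quiet parameter, \eqref{kappa} therefore gives
\begin{align}\label{quiet}
\pi_{it}\lesssim1,\qquad \sqrt r\,\bar\pi_{i\cdot}\lesssim1,\qquad \sqrt q\,\bar\pi_{\cdot t}\lesssim1,\qquad \bar\pi+\kappa\lesssim1/M .
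\end{align}

We treat the three squared candidates together, using the following notation.
\begin{center}
\begin{tabular}{lcccc}
\hline
 & $x$ & $\dot x$ & $u$ & $\kappa_*$\\
\hline
cell & $(\pi_{it})$ & $\dot\pi$ & $(\dot D^1_{it}\dot D^2_{it})$ & $\kappa$\\
row & $(\sqrt r\,\bar\pi_{i\cdot})$ & $a(\pi)$ & $(a_i(D^1)a_i(D^2))$ & $\sqrt r\,\kappa$\\
column & $(\sqrt q\,\bar\pi_{\cdot t})$ & $b(\pi)$ & $(b_t(D^1)b_t(D^2))$ & $\sqrt q\,\kappa$\\
\hline
\end{tabular}
\end{center}
In each case $x$ is a nonnegative vector with at most $K$ entries, and $\E u_j=\dot x_j^2$. For rows and columns, $\dot x$ is $x$ minus its mean. By \eqref{kappa},
\begin{align}\label{uform}
\ip{\Lambda w}{\pi}=\sum_ju_j(x_j+\kappa_*),\qquad \ip{\Lambda w}{\rho}=\sum_ju_jy_j,
\end{align}
where the $y_j$ are nonrandom and $|y_j|\le x_j+\kappa_*$. From \eqref{quiet} and $r,q\le M^2$,
\begin{align}\label{xbounds}
\|x\|_\infty+\|\dot x\|_\infty+\kappa_*\lesssim1,\qquad \|\dot x\|_2^2\le\|x\|_2^2\lesssim\|x\|_1\lesssim K/M_* .
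\end{align}

\subsubsection*{Step 2: the variance of a squared candidate}

Continue with a quiet parameter. The three contrast maps have operator norm at most $\sqrt2$; for example, $r(1/\ell+1/|P|)\le2$. Thus $u_j=(\dot x_j+Z_j)(\dot x_j+Z'_j)$, where $Z$ and $Z'$ are independent and centered, with covariance matrices $S$ and $S'$ of operator norm at most $2$. A direct calculation gives
\begin{align*}
\Cov(u)=\operatorname{diag}(\dot x)(S+S')\operatorname{diag}(\dot x)+S\circ S',
\end{align*}
where $\circ$ is the entrywise product. The last term is a principal submatrix of $S\otimes S'$. Hence $\|\Cov(u)\|_{\rm op}\lesssim1$. Conditioning on the first two subsamples, and using \eqref{uform}, \eqref{xbounds} and Lemma \ref{lem2}(iii), we obtain
\begin{align*}
\Var\hat F+\Var\hat G\lesssim K+\E|w|_B^2 .
\end{align*}
We claim that $\E|w|_B^2\lesssim K+K^2/M_*^3$.

For the row candidate, $r\le\ell$ and $M^2\le2\ell q$ give
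\begin{align*}
|w|_B^2=\frac r\ell\|u\|^2+\|u\|^2+\frac{r}{\ell q}u_+^2+\frac r{M^2}u_+^2\le2\|u\|^2+\frac{3u_+^2}{M_*^2}.
\end{align*}
We have $\E\|u\|^2\lesssim K$ and $\E u_+^2\lesssim K+\|\dot x\|_2^4\lesssim K+K^2/M_*^2$. The claim follows since $M_*\ge1$. The column candidate is symmetric.

For the cell candidate, $w=u$. Since $r,q,M^2\ge1/4$, the bound on $\Cov(u)$ gives $\E|w|_B^2\lesssim K+|\bar w|_B^2$, where $\bar w_{it}=\dot\pi_{it}^2$. By \eqref{xbounds}, $\|\bar w\|^2\lesssim K$ and $\bar w_{++}^2/M^2\lesssim K^2/M^4\lesssim K^2/M^3$. Row $i$ of $\dot\pi$ is the centered version of $(\pi_{it}-\bar\pi_{\cdot t})_{t\in J}$, so
\begin{align*}
\bar w_{i+}\le\sum_t(\pi_{it}^2+\bar\pi_{\cdot t}^2)\lesssim\ell(\bar\pi_{i\cdot}+\bar\pi).
\end{align*}
Using $\bar\pi_{i\cdot}+\bar\pi\lesssim1$, and then \eqref{quiet} and $M^2\le2nr$,
\begin{align*}
\frac1r\sum_i\bar w_{i+}^2\lesssim\frac{\ell^2n\bar\pi}{r}=\frac{(n\ell)^2\bar\pi}{nr}\lesssim\frac{K^2}{M^3}.
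\end{align*}
The column sums are bounded in the same way. This proves the claim.

We can now fix $C_0$ so that, for large $K$ and at every quiet parameter, $\hat F$ and $\hat G$ have standard deviation at most $\theta/L^3$ for every squared candidate.

\subsubsection*{Step 3: accuracy}

Call a candidate \emph{accurate} if $|\hat F-F|$ and $|\hat G-G|$ are at most $5\theta/L$. By Assumption \ref{as3} and Lemma \ref{lem2}(iii), a linear candidate is inaccurate with probability at most $4e^{-L^2/2}$. There are $O(KL^2)$ of them. At a quiet parameter, Chebyshev's inequality shows that a squared candidate is inaccurate with probability at most $L^{-4}$. There are $O(L^2)$ of them. Hence, with probability $1-O(L^{-2})$, all linear candidates are accurate, and so are all squared candidates if the parameter is quiet. Work on this event, with $L\ge10$.

An accurate candidate with $F>2\theta$ passes its cutoff. If the parameter is not quiet, a linear candidate is therefore selected. In all cases, a selected candidate is accurate. It has $\hat F\ge\theta$ and $F\ge\theta/2>0$, and
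\begin{align*}
\Big|\frac{\hat G}{\hat F}-\frac GF\Big|=\frac{|(\hat G-G)-(G/F)(\hat F-F)|}{\hat F}\le\frac{10}{L}.
\end{align*}
This proves (a). If the procedure abstains, then the parameter is quiet and every squared candidate also has $F\le2\theta$. For (b), it remains to show that this forces $\mu\lesssim K^{2/7}$.

\subsubsection*{Step 4: small candidates imply small strength}

Let $h$ attain $\mu$. Fix a block and let $g=h\one_B$. For the cell, row and column types respectively, let $g_*$ be $g$, $(g_{i+}/\sqrt r)_i$ and $(g_{+t}/\sqrt q)_t$. By Lemma \ref{lem2}(ii),
\begin{align*}
g_*\ge0,\qquad\|g_*\|_2^2\le2,\qquad\|g_*\|_1\le M_* .
\end{align*}
Define $x^*$ by keeping the entries of $x$ that satisfy, respectively,
\begin{align*}
\pi_{it}\ge2(\bar\pi_{i\cdot}+\bar\pi_{\cdot t}),\qquad\bar\pi_{i\cdot}\ge2\bar\pi,\qquad\bar\pi_{\cdot t}\ge2\bar\pi,
\end{align*}
and setting the others to zero. At the entries that are kept, $\dot x_j\ge x_j/2$. Therefore, by \eqref{uform},
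\begin{align}\label{cube}
\|x^*\|_3^3\le4\sum_j\dot x_j^2x_j\le4F .
\end{align}
Put $\nu=\ip{g_*}{x^*}$. Bounding each discarded entry by its truncation level gives
\begin{align}\label{split}
\ip{g}{\pi}\le\nu_{\rm cell}+2\nu_{\rm row}+2\nu_{\rm col}+8M\bar\pi .
\end{align}

We bound each $\nu$ in three ways. By H\"older's inequality, \eqref{xbounds} and \eqref{cube},
\begin{align*}
\nu&\le\|g_*\|_1\|x\|_\infty\lesssim M_*,\\
\nu^3&\le\|g_*\|_{3/2}^3\|x^*\|_3^3\le\|g_*\|_1\|g_*\|_2^2\|x^*\|_3^3\le8M_*F,\\
\nu^4&\le4\|x^*\|_2^4\le4\|x^*\|_1\|x^*\|_3^3\lesssim KF/M_* .
\end{align*}
Since $F\le2\theta$, either $F\lesssim K^{1/2}$ or $F\lesssim KM_*^{-3/2}$. In the first case, the last two bounds give $\nu^7\lesssim KF^2\lesssim K^2$. In the second, the first two give $\nu^7=\nu\cdot(\nu^3)^2\lesssim M_*^3F^2\lesssim K^2$. Also $M\bar\pi\lesssim1$ by \eqref{quiet}. Thus \eqref{split} gives $\ip{g}{\pi}\lesssim K^{2/7}$. Summing over the $O(L^2)$ blocks gives $\mu\lesssim K^{2/7}$. \qed

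\subsection{Proof of Theorem \ref{thm2}}

In $\mathcal D(n,\ell)$, let $P$ be the first $\ell$ periods, $J$ the last $\ell$ periods, and $U=\{0\}$. Suppose that for each $t$ in a set $J'\subset J$ there is a group $j(t)\ge1$ with $\pi_{j(t),t}\ge\epsilon$. The matrix $h=\sum_{t\in J'}d_{j(t),t}$ lies in $\cH$. By \eqref{dnorm}, $\|h\|^2\le2|J'|+2|J'|^2/\ell\le4|J'|$. Hence
\begin{align}\label{strength}
\mu^2\ge\epsilon^2|J'|/4 .
\end{align}

It suffices to consider a single draw $(D,Y)$ with standard normal errors and effects of absolute value in $[1/3,3]$. To see this, let $Z$ be an independent standard normal matrix. The matrices $D/\sqrt3$ and $(Y+\sqrt8Z)/(3\sqrt3)$ are distributed as the averages of three subsamples from the Gaussian model, with first stage $\pi/\sqrt3$ and effects $\tau/3$. The subsamples can be generated from their averages without knowing the parameters. These operations cannot increase total variation distance, and they divide $\mu^2$ by three.

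\subsubsection*{Step 1: the priors}

Fix an integer $k\ge2$. Constants in $O(\cdot)$ may depend on $k$. Set
\begin{align*}
\epsilon=n^{-1/4},\qquad b=\frac{\epsilon^2}{4n},\qquad\alpha=n^{-1/2-1/(4k)},\qquad\ell=\lceil n^{5/2-1/k}\rceil .
\end{align*}
For $v=1,\dots,k$, set $a_v=\sqrt{v\alpha}$, $\sigma_v=(-1)^v$ and $f_v=\binom kvb/a_v^2$. The $k$th finite difference annihilates polynomials of degree less than $k$, so
\begin{align}\label{match}
\sum_v\sigma_vf_va_v^2=-b,\qquad\sum_v\sigma_vf_va_v^{2p}=0\quad(2\le p\le k).
\end{align}

The prior $Q_+$ sets the group effects to zero, and sets $\pi$, $\rho$ and the time effects to zero outside $J$. Independently for each $t\in J$, it draws one of the following types.
\begin{itemize}
\item \emph{Spike}, with probability $1/4$. Draw $j$ uniformly from $\{1,\dots,n\}$. Set $\pi_{it}=\rho_{it}=\epsilon\one\{i=j\}$ and $\zeta_t=\lambda_t=-\epsilon/n$.
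\item \emph{Diffuse of level $v$}, with probability $f_v$. Draw independent uniform signs $s_1,\dots,s_n$. For $i\ge1$ set $\pi_{it}=a_v(2+s_i)$ and $\rho_{it}=a_v(2+\sigma_vs_i)$. Set $\zeta_t=\lambda_t=-2a_v$.
\item \emph{Null}, otherwise. All parameters of the period are zero.
\end{itemize}
Since $\sum_vf_v\le2^kb/\alpha\to0$, the null type has probability at least $1/2$ for large $n$. Put $\tau_{it}=1$ where $\pi_{it}=0$. Then all effects lie in $\{1/3,1,3\}$. The prior $Q_-$ is obtained by changing the signs of $\tau$, $\rho$ and $\lambda$.

With probability tending to one there are at least $\ell/5$ spikes, and then \eqref{strength} gives $\mu^2\ge n^{2-1/k}/20$. On the other hand, $K=O(n^{7/2-1/k})$. Choose $k$ so large that $(2-1/k)/(7/2-1/k)>4/7-\delta$. After the rescaling above, $Q_\pm(\Theta_\pm)\to1$. It remains to show that the laws of the data under the two priors have total variation distance tending to zero.

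\subsubsection*{Step 2: reduction to moments}

Let $p_\pm$ be the densities of the $2(n+1)$ observations of one period in $J$, and let $\varphi$ be the standard normal density. Define $\Delta^2=\int(p_+-p_-)^2/\varphi$. Since $p_+\ge\varphi/2$, we have $\int(\sqrt{p_+}-\sqrt{p_-})^2\le2\Delta^2$. Squared Hellinger distance is subadditive over independent periods, and Hellinger distance bounds total variation distance. It therefore suffices to show $\ell\Delta^2\to0$.

For a vector $z$, let $\Phi(z)=(z^{\otimes m}/\sqrt{m!})_{m\ge0}$. Then
\begin{align*}
\ip{\Phi(z)}{\Phi(z')}=e^{\ip{z}{z'}}=\int\varphi(\cdot-z)\varphi(\cdot-z')/\varphi .
\end{align*}
If $x$ and $y$ are the mean vectors of the treatment and the outcome in one period under $Q_+$, it follows that
\begin{align*}
\Delta=\big\|\E[\Phi(x,y)-\Phi(x,-y)]\big\| .
\end{align*}

\subsubsection*{Step 3: removing the never exposed group}

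Split $(x,\pm y)$ into the part $z\in\R^{2n}$ of the exposed groups and the part $z_0\in\R^2$ of group $0$. Given the type, $z_0$ is nonrandom. Replacing it by zero changes the conditional expectation of $\Phi$ by a vector of squared norm
\begin{align*}
\big(e^{\|z_0\|^2}-1\big)\,\E e^{\ip{z}{z'}},
\end{align*}
where $z'$ is an independent draw of the same type. For a spike, $\|z_0\|^2=2\epsilon^2/n^2$ and the expectation is at most $e^{2\epsilon^2}$. For level $v$, $\|z_0\|^2=8a_v^2$ and the expectation is $\cosh(2a_v^2)^n\le e^{2a_v^4n}=O(1)$. Removing group $0$ therefore changes $\Delta$ by
\begin{align}\label{e1}
O\Big(\epsilon/n+\sum_vf_va_v\Big)=O\big(\epsilon/n+b/\sqrt\alpha\big).
\end{align}
From now on, $x=y=\epsilon(e_j-\one/n)$ for a spike, and $(x,y)=a_v(s,\sigma_vs)$ for level $v$.

\subsubsection*{Step 4: the remaining moments}

The components of degree zero cancel. Those of degree one vanish, because $\E x=\E y=0$. In degree two, only the cross moments change with the sign of $y$. By \eqref{match},
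\begin{align*}
\E[xy']=b(I_n-\one\one'/n)-bI_n=-b\one\one'/n,
\end{align*}
which has norm $b$. This is absorbed in \eqref{e1}.

For two independent spikes, $\ip{z}{z'}=2\epsilon^2(\one\{j=j'\}-1/n)$. The part of $\E\Phi(z)$ of degree at least three has squared norm $\E\sum_{m\ge3}\ip{z}{z'}^m/m!=O(\epsilon^6/n)$. In these degrees, the spikes thus contribute
\begin{align}\label{e2}
O(\epsilon^3/\sqrt n).
\end{align}

In degree $m$, the diffuse types contribute $(\sum_v\sigma_vf_va_v^m)V_m$, where
\begin{align*}
V_m=\E\big[(s,s)^{\otimes m}-(s,-s)^{\otimes m}\big]/\sqrt{m!}.
\end{align*}
For odd $m$, $V_m=0$ by symmetry. For $m=2p$ with $2\le p\le k$, the coefficient vanishes by \eqref{match}. For $p>k$, it is at most $2^kb(k\alpha)^{p-1}$ in absolute value. A sum $R$ of $n$ independent uniform signs satisfies $\E R^{2p}\le n^p(2p-1)!!$, so
\begin{align*}
\|V_{2p}\|^2\le4\,\E(2R)^{2p}/(2p)!\le4(2n)^p/p! .
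\end{align*}
Since $\alpha\sqrt n\to0$, the sum over $p>k$ is
\begin{align}\label{e3}
O\big(b\sqrt n\,(\alpha\sqrt n)^k\big).
\end{align}

With our choices, \eqref{e1} is $O(n^{-5/4+1/(8k)})$, while \eqref{e2} and \eqref{e3} are $O(n^{-5/4})$. Hence $\ell\Delta^2=O(n^{-3/(4k)})\to0$. \qed

\section{Proofs of the theorems in section \ref{sec4}}\label{apC}

\subsection{Proof of Theorem \ref{thm3}}

Let $\ell=n^2$ and $\epsilon=1/\log n$, and let $J$ be the last $\ell$ periods. Draw $j(t)$, $t\in J$, independently and uniformly from $\{1,\dots,n\}$. In both parts, $\pi$ vanishes outside $J$ and $\pi_{j(t),t}\ge\epsilon$. By \eqref{strength}, $\mu^2\ge n^2/(4\log^2n)$. Since $n^3\le K\le2n^3$, all parameters below lie in $\Theta$ for a suitable $c$.

(a) Let $d=1/(n\sqrt{\log n})$, and let $\sigma$ be an independent uniform sign. For $i\ge1$ and $t\in J$, set
\begin{align*}
\pi_{it}=d+\epsilon\one\{i=j(t)\},\qquad\rho_{it}=\sigma d,\qquad\zeta_t=-d,\qquad\lambda_t=-\sigma d .
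\end{align*}
All other fixed effects are zero. The sign $\sigma$ affects only the $3\ell$ outcomes of group $0$ in $J$, each of which has mean $-\sigma d$. Since $\ell d^2\to0$, we have $\Pr(\sigma\hat\beta\le0)\ge1/2-o(1)$.

The posterior probability that $j(t)=i$ is proportional to $\exp(\epsilon\sum_sD^s_{it})$. With probability tending to one, all these exponents are $O(\epsilon\sqrt{\log n})=o(1)$, and then every such posterior probability is at most $2/n$.

Let $S=\sum_{i\ge1,\,t\in J}\hat h_{it}$, a sum of nonnegative terms. If $S=0$, then $\ip{\hat h}{\pi}=0$. Otherwise
\begin{align*}
\beta_{\hat h}=\frac{\sigma}{1+R},\qquad R=\frac{\epsilon}{dS}\sum_{t\in J}\hat h_{j(t),t}\ge0 .
\end{align*}
On the event above, the posterior mean of $R$ is at most $2\epsilon/(nd)\to0$. By Markov's inequality, $\Pr(S>0,\ R>1)\to0$. If $S>0$, $R\le1$ and $\sigma\hat\beta\le0$, then $|\hat\beta-\beta_{\hat h}|\ge1/2$. The probability bound thus holds on average over the prior, and hence at some parameter.

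(b) Set $\pi_{it}=\epsilon\one\{i=j(t)\}$ for $t\in J$. Since $A$ and $A'$ annihilate time effects,
\begin{align*}
\sum_{i,i'\ge1}A_{(i,t),(i',t')}=A_{(0,t),(0,t')} .
\end{align*}
For $t,t'\in J$, every term on the left is nonnegative. Averaging over the $j(t)$ gives
\begin{align*}
\E\ip{\pi}{A\pi}\le\frac{\epsilon^2}{n}\sum_{t\in J}A_{(0,t),(0,t)}+\frac{\epsilon^2}{n^2}\sum_{t\ne t'\in J}A_{(0,t),(0,t')}
\le\epsilon^2\Big(\frac{\sqrt\ell}{n}+\frac{\ell}{n^2}\Big)\|A\|=2\epsilon^2\|A\| .
\end{align*}
Some realization therefore has $0\le\ip{\pi}{A\pi}\le2\epsilon^2\|A\|$. This is the mean of $\ip{D^1}{AD^2}$, and its variance is $\|A\|^2+\|A\pi\|^2+\|A'\pi\|^2\ge\|A\|^2$. \qed

\subsection{Preparation for the proof of Theorem \ref{thm4}}

\begin{Lemma}\label{lem3}
Let $H$ be a nonempty compact convex subset of the unit ball of $\R^d$, where $d\le K$. For $\mu_0>0$, let $\mathcal T$ be the set of $\vartheta\in\R^d$ such that $\min_{h\in H}\ip{h}{\vartheta}\ge0$ and $\max_{h\in H}\ip{h}{\vartheta}\ge\mu_0$. For every $\sigma>0$ there is a measurable $f:\R^d\to H$ such that, for all $\vartheta\in\mathcal T$ and $X\sim N(\vartheta,\sigma^2I_d)$,
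\begin{align*}
\E\ip{f(X)}{\vartheta}\ge\min\Big\{\frac{\mu_0}{2},\ \frac{\mu_0^3}{8\sigma^2K}\Big\}.
\end{align*}
\end{Lemma}

\begin{proof}
By rescaling we may take $\sigma=1$. The measurable maps into $H$ form a convex, weak-$*$ compact subset of $L^\infty$. For each $\vartheta$, the payoff $\E\ip{f(X)}{\vartheta}$ is linear and weak-$*$ continuous in $f$. By compactness, it suffices to treat finite subsets of $\mathcal T$. The minimax theorem of \cite{Sion} allows the maximum and the minimum of a separately continuous bilinear payoff over compact convex sets to be interchanged. It therefore suffices to attain the bound on average, up to an arbitrarily small error, for each finitely supported prior on $\mathcal T$.

Fix such a prior, and choose $p=p(\vartheta)\in H$ with $\ip{p}{\vartheta}\ge\mu_0$. Using independent auxiliary noise, split $X$ into $m$ observations that have average $X$ and are independent $N(\vartheta,mI_d)$ given $\vartheta$. We reveal parts of them one at a time.

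Before a step, let $\bar p$ and $\bar\vartheta$ be the posterior means given what has been revealed, and let $a=\ip{\bar p}{\bar\vartheta}$. Use an orthonormal basis in which the posterior covariance $S$ of $\vartheta$ is diagonal, with entries $s_k^2$. In this basis, let $c_k=\Cov(p_k,\vartheta_k)$ and $b_k^2=\Var(p_k)$ under the posterior. Then
\begin{align*}
\sum_kc_k\ge\mu_0-a,\qquad\sum_kb_k^2\le1,\qquad c_k^2\le b_k^2s_k^2 .
\end{align*}
Reveal only the coordinates of the next observation for which $c_k>0$. Let $\Pi$ be the projection onto these coordinates.

Write that observation as $\vartheta+\sqrt mZ$. The log posterior weight of a support point $\vartheta'$ changes, up to normalization, by $m^{-1/2}\ip{\vartheta'}{\Pi Z}+O(1/m)$. Posterior means have bounded first and second derivatives in the log weights. Taylor's theorem thus gives
\begin{align*}
\Delta\bar p=m^{-1/2}\Cov(p,\vartheta)\Pi Z+O(1/m),\qquad\Delta\bar\vartheta=m^{-1/2}S\Pi Z+O(1/m),
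\end{align*}
with remainders bounded in $L^2$, uniformly over $\Pi$ and over posteriors on the fixed finite support. Since $\bar p$ and $\bar\vartheta$ are martingales, the conditional expected increment of $a$ is
\begin{align*}
\E\ip{\Delta\bar p}{\Delta\bar\vartheta}=\frac1m\tr\big(\Cov(p,\vartheta)\Pi S\big)+O(m^{-3/2})=\frac1m\sum_{c_k>0}c_ks_k^2+O(m^{-3/2}).
\end{align*}
For $c_k>0$ we have $c_k\le(c_ks_k^2)^{1/3}(b_k^2)^{1/3}$. H\"older's inequality with three factors gives
\begin{align*}
\max\{\mu_0-a,0\}\le\sum_{c_k>0}c_k\le\Big(K\sum_{c_k>0}c_ks_k^2\Big)^{1/3}.
\end{align*}
Let $a_j$ be the expectation of $a$ after $j$ steps. By Jensen's inequality,
\begin{align*}
a_{j+1}\ge a_j+\frac{\max\{\mu_0-a_j,0\}^3}{Km}-O(m^{-3/2}).
\end{align*}
We have $a_0\ge0$, because $\bar p\in H$ and the prior is supported on $\mathcal T$. If some $a_j$ exceeds $\mu_0/2$, then $a_m\ge\mu_0/2-O(m^{-1/2})$. Otherwise $a_m\ge\mu_0^3/(8K)-O(m^{-1/2})$.

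The final posterior mean $\bar p$ lies in $H$ and has average payoff $a_m$. Averaging it over the auxiliary noise gives a function of $X$ with values in $H$ and the same payoff. Let $m\to\infty$.
\end{proof}

\subsection{Proof of Theorem \ref{thm4}}

\emph{Reduction.} Let $Q$ be the projection onto the orthogonal complement of the columns of $\Sigma^{-1/2}W$. Let $V$ be the span of $Q\Sigma^{-1/2}e_j$ over exposed cells $j$, and let $P_V$ be the projection onto $V$. Then $\dim V\le K$. The vector $X=P_V\Sigma^{-1/2}D^1$ is normal on $V$ with identity covariance and mean $\vartheta=Q\Sigma^{-1/2}\pi$. Put
\begin{align*}
H=\{v\in V:\ \|v\|\le1,\ \Sigma^{-1/2}v\in\cH\}.
\end{align*}
For $v\in H$ we have $\ip{v}{\vartheta}=\ip{\Sigma^{-1/2}v}{\pi}\in[0,\mu]$. Conversely, take $h\in\cH$ with $h'\Sigma h\le1$, and let $v=P_V\Sigma^{1/2}h$. Then $\Sigma^{-1/2}v$ is orthogonal to $W$ and agrees with $h$ on the exposed cells, so $v\in H$. Hence $\max_{v\in H}\ip{v}{\vartheta}=\mu$.

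\emph{The case $\mu\le K$.} Take $f$ from Lemma \ref{lem3} with $\mu_0=K^{1/3}L$ and $\sigma^2=1+L^2$, where $L=\log K$. Define $f_1(x)=\E f(x+LZ')\in H$, with $Z'$ standard normal on $V$. The function $g(z)=\ip{f(\vartheta+\sigma z)}{\vartheta}$ takes values in $[0,K]$. For large $K$, its mean under the standard normal law satisfies $\E g\ge L/16\ge1$.

Put $\varrho=1/\sigma$ and $T_\varrho g(z)=\E g(\varrho z+\sqrt{1-\varrho^2}\,Z')$. Then $\ip{f_1(X)}{\vartheta}=T_\varrho g(X-\vartheta)$, which has mean $\E g$. The hypercontractive inequality of \cite{Nelson} states that $\|T_\varrho g\|_2\le\|g\|_{1+\varrho^2}$ under the standard normal law. Hence
\begin{align*}
\|T_\varrho g\|_2\le\big(K^{\varrho^2}\E g\big)^{1/(1+\varrho^2)}\le K^{\varrho^2}\E g\le e^{1/L}\,\E g .
\end{align*}
The variance of $\ip{f_1(X)}{\vartheta}$ is therefore $O(1/L)$ times its squared mean. By Chebyshev's inequality, $\ip{f_1(X)}{\vartheta}\ge L/32$ with probability $1-O(1/L)$.

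\emph{The case $\mu>K$.} Let $f_2(X)$ be a measurable maximizer of $\ip{v}{X}$ over $H$. Then $\ip{f_2(X)}{\vartheta}\ge\mu-2\|X-\vartheta\|\ge K-O_p(K^{1/2})$.

\emph{Conclusion.} Let $\hat h=\Sigma^{-1/2}(f_1(X)+f_2(X))/2$. It lies in $\cH$ and satisfies $\hat h'\Sigma\hat h\le1$. Both terms contribute nonnegatively to $\ip{\hat h}{\pi}$, so in either case $\ip{\hat h}{\pi}\xrightarrow{p}\infty$, uniformly. Given the first subsample, $\ip{\hat h}{\xi^2}$ and $\ip{\hat h}{\eta^2}$ have mean zero and variance at most one. Since $|\beta_{\hat h}|\le1$,
\begin{align*}
\frac{\ip{\hat h}{Y^2}}{\ip{\hat h}{D^2}}-\beta_{\hat h}=\frac{\ip{\hat h}{\eta^2}-\beta_{\hat h}\ip{\hat h}{\xi^2}}{\ip{\hat h}{\pi}+\ip{\hat h}{\xi^2}}\xrightarrow{p}0 ,
\end{align*}
uniformly over designs and parameters. \qed

\end{document}
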